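\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\title{Simultaneous Exact Simulation of Rapidly Decreasing Tempered Stable Distributions With Index in $(0,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based inference for rapidly decreasing tempered stable (RDTS) distributions calls for draws that vary smoothly with the parameters. For one-sided $p$-RDTS distributions and any compact box of parameters with $0<\alpha<1$, we give an algorithm with finite expected running time whose output has exactly the right distribution at every point of the box. The output is a trigonometric polynomial in the Chebyshev angles of the parameters, and its degree has an exponential tail. We prove a lower bound on the tail of the degree in $\alpha$, and show that its exponent is sharp when the range of $\alpha$ comes close enough to $1$. For $\alpha<0$, the best possible H\"older smoothness in the intensity parameter is $1/|\alpha|$.
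\end{abstract}

\section{Introduction}

RDTS distributions were proposed as models for asset returns in \cite{KRBF}. Grabchak \cite{G21} gave an exact method for simulating them in the finite variation case, and suggested using it to estimate their parameters by the simulated quantile method of \cite{DV}. In such a method one fixes the random numbers and optimizes over the parameters, so the draws should be smooth functions of the parameters. The method of \cite{G21} does not provide this. One of its summands, the sum of the jumps larger than $1$, takes values in $\{0\}\cup(1,\infty)$ and vanishes with a probability that depends on the parameters. No choice of common random numbers makes this term continuous. The recent exact method of \cite{G26}, for classical tempered stable laws of infinite variation, is a rejection method and also treats one parameter value at a time.

The inverse transform method and the inverse L\'evy measure series \cite{FK} can give smooth dependence, but after finitely many operations they are only approximate. Sensitivities can be estimated by numerical transform inversion \cite{GL}, by differentiating the cdf \cite{FMM}, or by adding a correction term to a rejection sampler \cite{NRLB}. None of these gives an exact RDTS draw that is smooth in the parameters. The existence of smooth random maps with prescribed marginals is studied in \cite{JKR}, without regard to simulation. Exact draws that serve many parameter values at once are known for random cluster models \cite{PW} and for location families \cite{W}, where the draw is a step function of the parameter.

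For $\theta=(\alpha,p,C)$ with $\alpha<1$ and $p,C>0$, let $\mu_\theta$ be the law of the sum of the points of a Poisson process with intensity
\begin{equation}\label{eq:levy}
Cx^{-1-\alpha}e^{-x^p}\rd x,\qquad x>0.
\end{equation}
For $p>1$ this is the distribution $\mathrm{RDTS}^p_\alpha(1,C)$ of \cite{G21}, and for $p=1$ it is classical tempered stable. All other finite variation $p$-RDTS laws are obtained by scaling, shifting, and taking differences of independent variables.

In this paper we study how regular in $\theta$ an exact draw from $\mu_\theta$ can be. On a compact box of parameters with $0<\alpha<1$, it can be a trigonometric polynomial in the Chebyshev angles of the box, produced in finite expected time (Theorem \ref{thm:upper}). To our knowledge, no exact method with even continuous dependence on $\alpha$ was previously available for these laws. The tail of the degree cannot decay faster than an explicit exponential rate, which is set by the boundary $\alpha=1$ of the finite variation case (Theorem \ref{thm:lower}). Our method comes arbitrarily close to this rate when the box reaches close enough to that boundary. For $\alpha<0$, where simulation at a single parameter value is easy, the optimal H\"older exponent in $C$ is $1/|\alpha|$ (Theorem \ref{thm:neg}).

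We use the usual model of computation \cite{D}. Real arithmetic, comparisons, integer parts, elementary functions, and draws from the uniform distribution $U(0,1)$ each take unit time. An algorithm may store finitely many constants that depend on the box. Throughout, $K$ is a finite constant that may change from line to line, and $V$ has the semicircle pdf $\frac2\pi\sqrt{1-x^2}$ on $(-1,1)$. We write $Y$ for the sum of the points of a Poisson process on $(0,1)$ with intensity $3x^{-1}\rd x$. This is a sum of three independent Dickman variables, each of which can be simulated exactly in finite expected time \cite{DF}. Both $V$ and $Y$ are always independent of the other variables with which they appear.

\section{Simulation of a Fourier series with noise}

Random truncation can replace an infinite series by a finite one with the same mean, see \cite{RG}. We show that, in the presence of some independent noise, the entire distribution can be preserved at every argument. The idea is that $V$ is the projection of a uniform point of the unit disc in any direction, and that a slightly shifted disc contains a centered disc of almost the same size. This can be seen as a smooth relative of the multishift coupler of \cite{W}.

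Fix $s>0$, an integer $m$, and numbers $a_j$ and $\epsilon_j>0$, $j\ge m$, with $|a_j|\le\epsilon_j$ and $\sum_{j\ge m}\epsilon_j<s$. Let $h_j=a_j/\epsilon_j$, and let $s_j=s-\sum_{i=m}^j\epsilon_i$ for $m-1\le j\le\infty$. Let $R=s\sqrt U$, where $U\sim U(0,1)$. If $R\le s_\infty$, set $J=\infty$. Otherwise define $J$ by $s_J<R\le s_{J-1}$, let $\Psi$ have conditional pdf $(1+h_J\cos\psi)/(2\pi)$ on $(0,2\pi)$, and set
\begin{equation}\label{eq:W}
W(\omega)=R\cos(\omega-\Psi)+h_J(R-s_J)\cos\omega .
\end{equation}

\begin{lemma}\label{lem:disc}
Fix real numbers $\omega_j$, $j\ge m$. Let $B=s_\infty V$ if $J=\infty$, and let $B=W(\omega_J)+\sum_{j>J}a_j\cos\omega_j$ otherwise. Then
$$
B\eqd sV+\sum_{j\ge m}a_j\cos\omega_j .
$$
\end{lemma}

\begin{proof}
The disc $D_j$ with center $(a_j,0)$ and radius $s_{j-1}$ contains the disc $D_j'$ with center $0$ and radius $s_j$. The map
$$
(x,\psi)\mapsto\big(h_j(x-s_j)+x\cos\psi,\ x\sin\psi\big),\qquad s_j<x\le s_{j-1},
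$$
sweeps out $D_j\setminus D_j'$ by nested circles and has Jacobian $x(1+h_j\cos\psi)$. Hence, given $J=j$, the variable $W(\omega_j)$ is the inner product of $(\cos\omega_j,\sin\omega_j)$ with a uniform point of $D_j\setminus D_j'$.

Let $\mathcal L_j$ be the law of $s_jV+\sum_{i>j}a_i\cos\omega_i$. Projecting Lebesgue measure on $D_j$ in this direction and translating by $\sum_{i>j}a_i\cos\omega_i$ gives
$$
s_{j-1}^2\mathcal L_{j-1}=s_j^2\mathcal L_j+s^2\,\rP(B\in\cdot\,,\ J=j).
$$
Now sum over $j\ge m$, and note that $s_j^2\mathcal L_j$ converges weakly to $s^2\,\rP(B\in\cdot\,,\ J=\infty)$.
\end{proof}

Consider a random series
\begin{equation}\label{eq:series}
A(\phi)=\sum_{j\ge1}a_j\cos(k_j\cdot\phi),\quad \phi\in\mathbb R^3,\qquad |a_j|\le Mw_j .
\end{equation}
Here $M>0$ and the $a_j$ are random. The frequencies $k_j\in\mathbb Z^3$, which may repeat, and the weights $w_j>0$ are deterministic, and $t_j=\sum_{i\ge j}w_i<\infty$. Fix $r>0$. To simulate $A(\phi)+rY$, we extract semicircle variables from the jumps of $rY$. Let $g$ be the pdf of $(3+V)/4$. It is supported on $(1/2,1)$ and bounded by $8/\pi<3$.\\

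\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Set $T=0$, $m=1$, and $z=r$.\\
\textbf{Step 2.} Simulate a Poisson process on $(1/2,1)$ with intensity $3x^{-1}\rd x$, and mark each point $x$ independently with probability $xg(x)/3$. If there are marked points, choose one uniformly, replace it by $3/4$, and set $s=z/4$. In either case, add $z$ times the sum of the points to $T$ and then halve $z$. If there was no marked point, repeat this step.\\
\textbf{Step 3.} While $Mt_m>s/10$, add $a_m\cos(k_m\cdot\phi)$ to $T$ and increase $m$ by $1$.\\
\textbf{Step 4.} Simulate $R$ and $J$ as above, with $\epsilon_j=Mw_j$. If $J=\infty$, return $T+s_\infty V+zY$. Otherwise simulate $\Psi$, add $W(k_J\cdot\phi)$ to $T$, set $m=J+1$, and go to Step 2.\\

Let $J^*$ be the largest $j$ for which $a_j$ is used, or $0$ if there is none. Since $s_\infty=s-Mt_m$, the algorithm only needs $M$, $t_1$, and the terms with $j\le J^*$.

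\begin{prop}\label{prop:alg}
The expected number of executions of Step 2 is finite. The output is a trigonometric polynomial whose value at each $\phi$ has the law of $A(\phi)+rY$. Further, with $K$ depending only on $r$,
\begin{equation}\label{eq:Jstar}
\rP(J^*\ge j\mid M,a_1,a_2,\dots)\le KMt_j .
\end{equation}
\end{prop}

\begin{proof}
We condition on $M$ and the $a_j$ throughout. The marked points form a Poisson process with intensity $g$, so there is at least one with probability $1-e^{-1}$. In Step 4,
\begin{equation}\label{eq:fail}
\rP(j\le J<\infty)\le 2Mt_j/s\quad\mbox{and}\quad \rP(J<\infty)\le 2Mt_m/s\le1/5 .
\end{equation}
This gives the first claim.

Fix $\phi$, and associate with the state $(T,m,z)$ the random variable
$$
T(\phi)+\sum_{j\ge m}a_j\cos(k_j\cdot\phi)+zY .
$$
Initially this is $A(\phi)+rY$. The points of $Y$ below $1/2$ sum to an independent copy of $Y/2$. The chosen marked point has pdf $g$ and is independent of the other points. Thus Step 2 preserves the law of this variable, provided that we add $sV$ when a point is replaced. Step 3 does not change the variable. By Lemma \ref{lem:disc}, Step 4 absorbs the term $sV$ and preserves the law, where on termination the variable is the value of the output at $\phi$. Since the algorithm terminates almost surely, the second claim follows.

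Let $S_1,S_2,\dots$ be the successive values of $s$ that Step 2 would produce if the algorithm never stopped. Then $S_i=r2^{-1-L_1-\cdots-L_i}$, where the $L_i\ge1$ are independent geometric variables with
$$
\rE[2^{L_i}]=\frac{2(e-1)}{e-2}<5 .
$$
Given the $S_i$, Step 3 is reached for the $i$th time with probability at most $5^{1-i}$. On that visit it uses an index $\ge j$ only if $10Mt_j/S_i>1$. Together with \eqref{eq:fail}, this shows that Steps 3 and 4 then use such an index with probability at most $10Mt_j/S_i$. Hence \eqref{eq:Jstar} holds with $K=10\sum_i5^{1-i}\rE[1/S_i]<\infty$.
\end{proof}

\section{Simulation when $\alpha\in(0,1)$}

Fix a box $\Theta=[\alpha_0,\alpha_1]\times[p_0,p_1]\times[C_0,C_1]$, where $0<\alpha_0<\alpha_1<1$, $0<p_0\le p_1$, and $0<C_0\le C_1$. We parametrize it by its Chebyshev angles $\phi\in\mathbb R^3$. This means that the first coordinate of $\theta(\phi)$ is
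$$
\alpha(\phi)=\frac{\alpha_0+\alpha_1}2+\frac{\alpha_1-\alpha_0}2\cos\phi_1,
$$
and that $p$ and $C$ depend on $\phi_2$ and $\phi_3$ in the same way. We seek a random real trigonometric polynomial $T$ such that
\begin{equation}\label{eq:exact}
T(\phi)\sim\mu_{\theta(\phi)}\quad\mbox{for every }\phi\in\mathbb R^3 .
\end{equation}
Write $\deg_\alpha T$ for its degree in $\phi_1$, and $\deg T$ for the largest of its three degrees. Define $\sigma_*>0$ by
$$
\cosh\sigma_*=\frac{2-\alpha_0-\alpha_1}{\alpha_1-\alpha_0},
$$
so that $\alpha(\phi)=1$ when $\phi_1=i\sigma_*$.

\begin{thrm}\label{thm:upper}
1. There is an algorithm with finite expected running time that returns the coefficients of a trigonometric polynomial $T$ satisfying \eqref{eq:exact}, with $\rP(\deg T\ge n)\le Ke^{-n/K}$ for all $n$.\\
2. There is an $\alpha_*<1$, depending only on $\alpha_0,p_0,p_1,C_0,C_1$, with the following property. If $\alpha_1>\alpha_*$, then for each $\sigma<\sigma_*$ the algorithm can be chosen so that, in addition,
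$$
\rP(\deg_\alpha T\ge n)\le Ke^{-\sigma n}\quad\mbox{for all }n.
$$
\end{thrm}

The proof has three parts. We write a draw from $\mu_{\theta(\phi)}$ as $A(\phi)+rY$, show that $A$ is analytic, and then approximate its Fourier coefficients cheaply enough to run Algorithm 1.

Let $\Theta^*$ be the box obtained from $\Theta$ by replacing $\alpha_1$ with $1$. For $\theta\in\Theta^*$ and $u\in\mathbb R$, let
$$
G(\theta,u)=\int_{e^u}^\infty x^{-1-\alpha}e^{-x^p}\rd x=\int_u^\infty \exp(-\alpha v-e^{pv})\rd v=\frac1p\Gamma(-\alpha/p,e^{pu}),
$$
where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function. Note that
$$
\alpha G\le\exp(-\alpha u-e^{pu})=-\partial_uG.
$$
Set $\lambda=4/\alpha_0$ and
$$
c_2(\theta)=\frac{\lambda}{G(\theta,\log r)},\qquad c_1(\theta)=C-c_2(\theta),
$$
where $r>0$ is so small that $c_2\le C/2$ on $\Theta^*$. For $x\le r$ we have
\begin{equation}\label{eq:four}
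c_2x^{-\alpha}e^{-x^p}\ge c_2r^{-\alpha}e^{-r^p}\ge\lambda\alpha\ge4 .
\end{equation}
Thus \eqref{eq:levy} is the sum of $3x^{-1}1_{[x<r]}\rd x$ and two positive measures, whose masses above $e^u$ are
$$
H_1(\theta,u)=c_1G(\theta,u)\quad\mbox{and}\quad H_2(\theta,u)=c_2G(\theta,u)-3(\log r-u)_+ .
$$
By \eqref{eq:four}, $-\partial_uH_l\ge-c_l\partial_uG/4$ for $l=1,2$, and so
\begin{equation}\label{eq:cond}
-\partial_u\log H_l\ge\alpha_0/4,\qquad u\neq\log r.
\end{equation}
For $\gamma>0$ let $\xi_l(\theta,\gamma)=e^u$, where $u$ is the unique root of $H_l(\theta,u)=\gamma$. Let $\Pi_1,\Pi_2$ be independent unit rate Poisson processes on $(0,\infty)$, and set
\begin{equation}\label{eq:A}
A(\phi)=\sum_{l=1}^2\sum_{\gamma\in\Pi_l}\xi_l(\theta(\phi),\gamma).
\end{equation}
This is the series of \cite{FK}, and the mapping theorem for Poisson processes gives $A(\phi)+rY\sim\mu_{\theta(\phi)}$. The reason for splitting $C$ is that $H_2(\theta,\log r)=\lambda$ for all $\theta$. Consequently, no jump $\xi_2(\theta,\gamma)$ crosses the kink at $r$ as $\theta$ varies.

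\begin{lemma}\label{lem:hol}
There are $\rho>0$, $K$, and an integer $n_0\geq1$, depending only on $\Theta^*$, such that the following holds. Let $\Omega$ be the set of $\theta\in\mathbb C^3$ whose coordinates are at distance less than $\rho$ from the corresponding sides of $\Theta^*$. Each $\xi_l(\cdot,\gamma)$ extends holomorphically to $\Omega$, where $|\xi_l|\le K(1+|\log\gamma|)^K$ and
\begin{equation}\label{eq:small}
|\xi_l|+\gamma|\partial_\gamma\xi_l|\le K\gamma^{-\re(1/\alpha)}\quad\mbox{for }\gamma\ge2^{n_0}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\rho$ so small that $c_1,c_2,\alpha,p$, and $p/\alpha$ are holomorphic and bounded on $\Omega$, with real parts bounded below by a positive constant. All estimates below are uniform on $\Omega$.

First let $\gamma$ be large, so that the real root has $u<\log r$. Continue $G$ to $\Omega\times\mathbb C$ by
$$
G(\theta,u)=\frac1p\Gamma(-\alpha/p,1)+\int_u^0\exp(-\alpha v-e^{pv})\rd v,
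$$
and continue $H_2$ as $c_2G-3(\log r-u)$. For complex $\zeta$ and $z$ with $|\zeta-\gamma|<\gamma/2$ and $|z|\le1$, put
$$
u=-\alpha^{-1}(\log\alpha+\log\zeta-\log c_l+z)=-\alpha^{-1}\log\gamma+O(1).
$$
There is a $\kappa\in(0,1)$ such that $\re(pu)\le-\kappa\log\gamma$ for large $\gamma$. At $v=tu$ with $0\le t\le1$, we therefore have
$$
\big|e^{-\alpha v}\big(\exp(-e^{pv})-1\big)\big|\le K\gamma^{t}\gamma^{-\kappa t}\le K\gamma^{1-\kappa}.
$$
It follows that
$$
H_l=c_le^{-\alpha u}/\alpha+O(\gamma^{1-\kappa}\log\gamma)=\zeta(e^z+o(1)).
$$
By Rouch\'e's theorem, $H_l=\zeta$ has exactly one root with $|z|<1$, counted with multiplicity. This root is holomorphic in $(\theta,\zeta)$, and by uniqueness it is real when $\theta$ and $\zeta$ are. Thus $e^u$ extends $\xi_l$, and $|e^u|\le K\gamma^{-\re(1/\alpha)}$. Cauchy's estimate in $\zeta$ gives \eqref{eq:small}.

Next let $\gamma$ be small, so that the equation is $c_lG=\gamma$. With $y=e^{pu}$, it reads
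$$
\frac{c_l}{p}\,e^{-y}y^{-1-\alpha/p}\int_0^\infty e^{-t}(1+t/y)^{-1-\alpha/p}\rd t=\gamma .
$$
Let $L=\log(1/\gamma)$. On the disc $|y-L|\le L/2$, the integral tends to $1$ uniformly as $L\to\infty$. After taking logarithms, the equation says that $y-L$ equals a holomorphic function of size $O(\log L)$. Rouch\'e's theorem again gives a unique root, which is holomorphic in $\theta$ and real for real $\theta$. Then $\xi_l=y^{1/p}$ satisfies $|\xi_l|\le KL^K$.

The remaining values of $\gamma$ lie in two compact intervals that meet at $\lambda$. On each interval the root satisfies, for all $\theta\in\Theta^*$, a single equation that is holomorphic near the real solutions and has a nonzero derivative in $u$. The implicit function theorem and compactness give a uniformly bounded extension, after we decrease $\rho$ if necessary.
\end{proof}

Choose $\sigma_1,\sigma_2,\sigma_3,\delta>0$ such that
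\begin{equation}\label{eq:strip}
\theta(\phi)\in\Omega\quad\mbox{and}\quad\re(1/\alpha(\phi))\ge1+\delta
\end{equation}
on the strip $\mathcal S=\{\phi\in\mathbb C^3:|\im\phi_i|\le\sigma_i,\ i=1,2,3\}$. Since $\alpha_1<1$, any sufficiently small values will do. For $k\in\mathbb Z^3$ let $\|k\|=\sum_i\sigma_i|k_i|$. By a shift of contour, if a periodic holomorphic function is bounded by $1$ on $\mathcal S$, then its $k$th Fourier coefficient is at most $e^{-\|k\|}$ in modulus.

By Lemma \ref{lem:hol}, the series \eqref{eq:A} almost surely converges uniformly on $\mathcal S$. It is real and even on $\mathbb R^3$, so $A(\phi)=\sum_{k\in\mathbb Z^3}\hat A(k)\cos(k\cdot\phi)$ with real coefficients. The point of the next lemma is that the error falls faster than the cost grows. Its proof first locates the last exceptional block of the Poisson process, which is the record-breaker technique used in, e.g., \cite{BCD}.

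\begin{lemma}\label{lem:coef}
On the probability space of $A$, suitably enlarged, one can simulate $M\ge1$ and numbers $\hat A_n(k)$, $n\ge0$, $k\in\mathbb Z^3$, with $\hat A_0(k)=0$ and
\begin{equation}\label{eq:coef}
|\hat A_n(k)-\hat A(k)|\le M2^{-(1+\delta)n}e^{-\|k\|}.
\end{equation}
The variable $M$ has a finite mean and is obtained first, in finite expected time. The further time $\tau_{n,k}$ needed to obtain $\hat A_1(k),\dots,\hat A_n(k)$ satisfies
$$
\rE[M\tau_{n,k}]\le K2^n(n+\|k\|)^K .
$$
\end{lemma}

\begin{proof}
By independence, it suffices to treat one of the two sums in \eqref{eq:A}, and we drop the index $l$.

\emph{The bound $M$.} For $i\ge0$, let $N_i$ be the number of points of $\Pi$ in the block $[2^i,2^{i+1})$. Call the block crowded if $N_i>3\cdot2^i$. By Chernoff's bound, this has probability
$$
\pi_i\le e^{-2^i}\le q_i:=\big(1+(3/2)^{2^i}\big)^{-1}.
$$
We may therefore flag the blocks independently with probabilities $q_i$, declare a flagged block to be crowded with probability $\pi_i/q_i$, and draw each $N_i$ from the appropriate conditional Poisson law. Let $I\ge0$ be the smallest integer such that no block with index $\ge I$ is flagged. Then
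$$
\rP(I\le i)=\prod_{j\ge i}\big(1+(2/3)^{2^j}\big)^{-1}=1-(2/3)^{2^i},
$$
so $I$ can be simulated directly. Given $I\geq1$, block $I-1$ is flagged and the earlier flags have their original law.

Let $I'=\max(I,n_0)$. Simulate all points below $2^{I'}$, using sequential inversion for the counts. With $K\ge1$ as in Lemma \ref{lem:hol}, set
$$
M_0=2^{I'}+\sum_{\gamma\in\Pi,\ \gamma<2^{I'}}(1+|\log\gamma|)^K .
$$
This takes time $O(M_0)$. The points in $(0,1)$ contribute a compound Poisson variable with all moments finite, and block $i$ contributes at most $(i+2)^KN_i1_{[I'>i]}$. By the Minkowski and Cauchy--Schwarz inequalities, $M_0$ has all moments finite. The remaining blocks are not crowded, and their counts can be simulated by rejection when they are needed.

\emph{Grouping the small jumps.} Let $Q=\lceil1+1/\delta\rceil$. For $n\ge1$, define $A_n$ by modifying the points in \eqref{eq:A} as follows. Keep the points below $2^{\max(n,I')}$. Divide each block with $\max(n,I')\le i<Qn$ into $2^n$ equal cells, and move each of its points to the left endpoint of its cell. Discard all other points. By Lemma \ref{lem:hol} and \eqref{eq:strip}, on $\mathcal S$ we have $|A|,|A_n|\le KM_0$ and
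\begin{equation}\label{eq:An}
|A-A_n|\le K\sum_{i\ge n}2^{-n}2^{-\delta i}+K\sum_{i\ge Qn}2^{-\delta i}\le K2^{-(1+\delta)n}.
\end{equation}
The function $A_n$ involves $O(M_0+n2^n)$ distinct values of $\gamma$, with total multiplicity $O(M_0+2^{Qn})$.

We simulate $A_1,A_2,\dots$ consistently. Cell counts are obtained by repeated binomial halving. When a block comes to be kept, its points are placed uniformly in their cells. Poisson and binomial variables can be simulated exactly in expected time at most logarithmic in their parameters \cite[Chapter X]{D}. Hence, given the initial data, reaching $A_n$ takes expected time at most $Kn^K2^n$.

\emph{Evaluating the jumps.} For $\theta\in\Theta$ and $d\ge1$, we can compute $\xi(\theta,\gamma)$ to within $2^{-d}$ in time $K(d+|\log\gamma|)^K$. Indeed, the proof of Lemma \ref{lem:hol} shows that the root lies in an interval on which $|u|+e^{pu}\le K(1+|\log\gamma|)$. To evaluate $G$, and hence $c_l$ and $H_l$, we cut off the integral where $e^{pv}=K(d+|\log\gamma|)$, expand $\exp(-e^{pv})$ in powers of $e^{pv}$, and integrate polynomially many terms. By \eqref{eq:cond}, an error of $\epsilon\gamma$ in the values of $H_l$, with $\epsilon\le1/2$, moves the result of bisection by at most $K\epsilon$. This gives the stated time.

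\emph{Computing the coefficients.} Let $\hat A_n(k)$ be the average of the computed values of $A_n(\phi)\cos(k\cdot\phi)$ over the grid $(2\pi/N)\{1,\dots,N\}^3$. With exact values, this average is the sum of the Fourier coefficients of $A_n$ over $k+N\mathbb Z^3$. By \eqref{eq:An}, the term at $k$ differs from $\hat A(k)$ by at most $K2^{-(1+\delta)n}e^{-\|k\|}$. The other terms total at most $KM_0e^{\|k\|-N\min_i\sigma_i}$, and the evaluation error is at most $KM_02^{Qn-d}$.

Taking $N$ and $d$ to be large multiples of $\lceil n+\|k\|\rceil$ gives \eqref{eq:coef} with $M=KM_0$. The case $n=0$ follows from $|A|\le KM_0$. Given the initial data, the expected time is at most $KM_0^K2^n(n+\|k\|)^K$, and $M_0$ has all moments finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
List the pairs $(n,k)$ with $n\ge1$ as $(n_j,k_j)$, in order of nonincreasing weight
$$
w_j=2^{-(1+\delta)n_j}e^{-\|k_j\|}.
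$$
Producing the first $j$ pairs takes time polynomial in $n_j+\|k_j\|$. Set $a_j=\hat A_{n_j}(k_j)-\hat A_{n_j-1}(k_j)$. By \eqref{eq:coef}, after multiplying $M$ by a constant, the function \eqref{eq:A} has the form \eqref{eq:series}. Run Algorithm 1 with random numbers independent of those in Lemma \ref{lem:coef}, computing each $a_j$ only when it is used. By Proposition \ref{prop:alg}, the output satisfies \eqref{eq:exact}.

For each $\eta\in(0,1)$,
\begin{equation}\label{eq:tails}
t_j\le w_j^{1-\eta}\sum_iw_i^\eta\le Kw_j^{1-\eta}.
\end{equation}
By independence, \eqref{eq:Jstar} remains true when we also condition on the times $\tau_{n,k}$. Hence the expected running time is at most
$$
K+K\sum_{n\ge1}\sum_{k\in\mathbb Z^3}2^n(n+\|k\|)^K\left(2^{-(1+\delta)n}e^{-\|k\|}\right)^{1-\eta},
$$
which is finite when $(1+\delta)(1-\eta)>1$.

If the degree of $T$ in $\phi_i$ is at least $n\geq1$, then $J^*$ is at least the first $j$ with $w_j\le e^{-\sigma_in}$. By \eqref{eq:Jstar} and \eqref{eq:tails}, this has probability at most $Ke^{-(1-\eta)\sigma_in}$. This proves the first part.

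Since $\eta$ can be arbitrarily small, the second part follows if \eqref{eq:strip} can be arranged with any $\sigma_1<\sigma_*$. For such a $\sigma_1$, the values of $\alpha(\phi)$ on $\mathcal S$ fill a closed ellipse with foci $\alpha_0$ and $\alpha_1$, whose rightmost point is less than $1$. Now $\rho$ does not depend on $\alpha_1$, while $\sigma_*\to0$ as $\alpha_1\uparrow1$. So there is an $\alpha_*<1$ such that, for $\alpha_1>\alpha_*$, all of these ellipses lie within distance $\rho$ of $[\alpha_0,1]$ and have center at least $1/2$. Each is contained in the open disc that has the same center and has $1$ on its boundary. It is therefore contained in
$$
\{\alpha:|\alpha-1/2|<1/2\}=\{\alpha:\re(1/\alpha)>1\}.
$$
By compactness, \eqref{eq:strip} holds for small enough $\sigma_2,\sigma_3$, and $\delta$.
\end{proof}

We now show that the exponent $\sigma_*$ cannot be improved, whatever computing time is allowed. The bound holds for every box $\Theta$ as above. In particular, the degree in $\alpha$ can never be bounded.

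\begin{thrm}\label{thm:lower}
Every random trigonometric polynomial $T$ satisfying \eqref{eq:exact} has
$$
\liminf_{n\to\infty}\frac1n\log\rP(\deg_\alpha T\ge n)\ge-\sigma_* .
$$
\end{thrm}

\begin{proof}
Fix $\phi_2$ and $\phi_3$, and let $\hat T(n)$ be the $n$th Fourier coefficient of $T$ in $\phi_1$. By continuity, $T$ is almost surely nonnegative everywhere, so $|\hat T(n)|\le\hat T(0)$. The $j$th cumulant of $\mu_\theta$ is $(C/p)\Gamma((j-\alpha)/p)$, which is bounded on $\Theta$. By Jensen's inequality, $\hat T(0)$ has all moments finite.

The mean of $\mu_\theta$ is $C/(1-\alpha)$ plus a function of $\alpha$ that is holomorphic for $\re\alpha<1+p$. The Fourier coefficients of the second term are thus $o(e^{-\sigma_*n})$. For the first term,
$$
\frac1{1-\alpha(\phi)}=\frac{2}{(\alpha_1-\alpha_0)(\cosh\sigma_*-\cos\phi_1)}=\frac2{(\alpha_1-\alpha_0)\sinh\sigma_*}\sum_{n\in\mathbb Z}e^{-\sigma_*|n|}e^{in\phi_1}.
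$$
Hence, for large $n$ and any $q>1$, H\"older's inequality gives
$$
K^{-1}e^{-\sigma_*n}\le|\rE[\hat T(n)]|\le\rE[\hat T(0)^q]^{1/q}\,\rP(\deg_\alpha T\ge n)^{1-1/q}.
$$
Take logarithms, divide by $n$, and let $n\to\infty$ and then $q\to\infty$.
\end{proof}

Theorem \ref{thm:upper} also gives unbiased pathwise sensitivities, including those with respect to $\alpha$ and $p$.

\begin{cor}
Let $T$ be as in Theorem \ref{thm:upper}. The supremum norm of each partial derivative of $T$, of any order, has all moments finite. For every Lipschitz function $f$ and every $\phi$,
$$
\nabla_\phi\int f\,\rd\mu_{\theta(\phi)}=\rE\big[f'(T(\phi))\nabla T(\phi)\big].
$$
\end{cor}

\begin{proof}
As in the proof of Theorem \ref{thm:lower}, all Fourier coefficients of $T$ are bounded by its average $\bar T$ over $[0,2\pi]^3$, which has all moments finite. A derivative of order $j$ is thus bounded by $(2\deg T+1)^{3+j}\bar T$, which gives the first claim. The law $\mu_\theta$ is absolutely continuous, since its L\'evy measure is infinite and absolutely continuous \cite[Theorem 27.7]{S}. So $f$ is almost surely differentiable at $T(\phi)$, and dominated convergence applies.
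\end{proof}

\section{Simulation when $\alpha<0$}

Fix $\alpha<0$, $p>0$, and $0<C_0<C_1$, and let only $C$ vary. Now $\mu_\theta$ is compound Poisson, with an atom at zero of mass $e^{-C\Lambda}$, where $\Lambda=\Gamma(|\alpha|/p)/p$. Mass must leave this atom as $C$ increases, and this limits the smoothness of every method. For $\beta>0$, we say that a function belongs to $\mathcal C^\beta$ if it has $m=\lceil\beta\rceil-1$ derivatives and the $m$th is H\"older continuous with exponent $\beta-m$.

\begin{thrm}\label{thm:neg}
There is a process $\{X(C):C\in[C_0,C_1]\}$, with $X(C)\sim\mu_{(\alpha,p,C)}$ for each $C$ and with paths almost surely in $\mathcal C^\beta$, if and only if $\beta\le1/|\alpha|$.
\end{thrm}

\begin{proof}
Write $a=|\alpha|$ and $F(x)=\int_0^xt^{a-1}e^{-t^p}\rd t$. Let $\xi=F^{-1}$ on $(0,\Lambda)$, and let $\xi=0$ on $(-\infty,0]$. If $\Pi$ is a unit rate Poisson process on $(0,\infty)$, then
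$$
X(C)=\sum_{\gamma\in\Pi,\ \gamma<C_1\Lambda}\xi(\Lambda-\gamma/C)
$$
is a finite sum with the required marginals. We have $F(x)=x^af(x^p)$, where $f$ is entire and $f(0)>0$. Inverting the relation $v^{p/a}=yf(y)^{p/a}$, where $y=x^p$, shows that $\xi(v)=v^{1/a}\tilde f(v^{p/a})$ for small $v>0$, with $\tilde f$ analytic at $0$. Hence $\xi^{(j)}(v)=O(v^{1/a-j})$ as $v\downarrow0$, for each $j$. It follows that $\xi$ is in $\mathcal C^{1/a}$ on compact subintervals of $(-\infty,\Lambda)$, and so $X\in\mathcal C^{1/a}$.

Conversely, suppose that such a process exists with $\beta>1/a$. Its paths are almost surely nonnegative. Let $\ell(x)$ be the Lebesgue measure of $\{C:0<X(C)\le x\}$. The mass $\mu_\theta((0,x])$ is at most the expected number of jumps in $(0,x]$, which is at most $C_1x^a/a$. By Fubini's theorem and Fatou's lemma,
\begin{equation}\label{eq:occ}
\liminf_{n\to\infty}n^a\ell(1/n)<\infty\quad\mbox{almost surely.}
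\end{equation}

Consider a nonnegative path in $\mathcal C^\beta$ that has infinitely many zeros but is not identically zero. The accumulation points of its zeros form a nonempty, closed, proper subset of $[C_0,C_1]$. One of them, say $C_*$, is thus an endpoint of an open interval in which all zeros are isolated. By Rolle's theorem and continuity, the path and its first $\lceil\beta\rceil-1$ derivatives vanish at $C_*$. So $X(C)\le L|C-C_*|^\beta$ for some finite $L>0$, and hence $\ell(x)\ge(x/L)^{1/\beta}$ for small $x$. Since $1/\beta<a$, such a path violates \eqref{eq:occ}.

Almost every path is therefore either identically zero or has finitely many zeros. By Fubini's theorem, $e^{-C\Lambda}=\rP(X\equiv0)$ for almost every $C$, which is impossible.
\end{proof}

\section{Discussion}

On a compact box with $0<\alpha<1$, a simulated sample can be generated once, stored as finitely many coefficients, and then evaluated and differentiated at any parameter value without bias. For $\alpha<0$, Theorem \ref{thm:neg} rules out infinitely differentiable draws, and in particular trigonometric polynomials, as soon as $C$ varies. The link between analyticity and exponential tails in Theorems \ref{thm:upper} and \ref{thm:lower} resembles the one found for Bernoulli factories in \cite{NP}. Algorithm 1 does not use the form of the tempering, so it may be useful for other infinitely divisible families.

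Our results concern what is possible. We have not computed the constants in Lemmas \ref{lem:hol} and \ref{lem:coef}, which an implementation would need, and the running time bound is not uniform over boxes. We do not know whether $\sigma_*$ is the optimal exponent when $\alpha_1$ is far from $1$, or whether algebraic polynomials in $\theta$ can achieve an exponential tail. Boxes that contain $\alpha=0$, and the infinite variation case, are not covered.

\end{document}
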